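# Tight iteration bounds for an unscaled inexact interior-point method with constant step size for convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pirhaji, Mansouri and Zangiabadi gave an $O(n\log\frac1\varepsilon)$ iteration bound for a large-step inexact feasible interior-point method for convex quadratic symmetric cone programming (CQSCP) of rank $n$. Their method has a fixed centering parameter, a constant step size and the Nesterov–Todd scaling. In this paper, we determine what becomes of this bound without scaling, that is, for the Alizadeh–Haeberly–Overton direction. Let $\sigma$ be the centering parameter and $\mu$ the duality measure. The residual may have spectral norm up to $\delta\mu$, where $\delta\ge0$ obeys an explicit smallness condition, and we put $\rho=\sigma-\delta$. The method starts on the central path, uses the best constant step size, and must stay in a fixed two-sided wide neighborhood. For large $n$ and small $\varepsilon$, the worst-case number of iterations needed to reduce the gap by the factor $\varepsilon$ is $\Theta(n^2\log\frac1\varepsilon)$ if $\rho>\frac13$, and $\Theta\big(n^2\varepsilon^{-(1-3\rho)/(2-2\rho)}\log\frac1\varepsilon\big)$ if $\rho<\frac13$. At $\rho=\frac13$ our bounds differ by a factor $\log\frac1\varepsilon$. The upper bounds hold over every symmetric cone. The lower bounds come from linear programs with one additional $2\times2$ semidefinite block.

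**Keywords:** Convex quadratic symmetric cone programming, large-step interior-point method, inexact search directions, AHO direction, lower bound.

**MSC(2010):** Primary: 90C51; Secondary: 90C22, 90C60.

## 1. Introduction

Primal-dual interior-point methods (IPMs) over symmetric cones apply Newton's method to the equation $x\circ s=\mu e$. Linearizing this equation as it stands gives the direction of Alizadeh, Haeberly and Overton (AHO) [1]. Rescaling $x$ and $s$ first gives the Monteiro–Zhang family, which contains the Nesterov–Todd (NT) direction.

For short-step methods, the scaling does not affect the known iteration bound. Monteiro [9] proved an $O(\sqrt n\log\frac1\varepsilon)$ bound for short-step and predictor-corrector methods for semidefinite optimization with every member of the family. Monteiro and Tsuchiya [10] did the same for second-order cones. The large-step analyses of Monteiro and Zhang [12] and of Schmieta and Alizadeh [15], in contrast, require the scaled variables to commute, which excludes the AHO direction.

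The AHO direction is valued for its fast local convergence; see Kojima, Shida and Shindoh [7] and the recent paper [8]. Its global behavior is less well understood. Muramatsu and Vanderbei [13] showed that AHO affine scaling, which has $\sigma=0$, can converge to a nonoptimal point. We know of no published polynomial bound for the plain AHO iteration with a fixed centering parameter $\sigma<1$ independent of $n$.

Gondzio [6] analyzed feasible IPMs for convex quadratic programming that leave a residual in the complementarity equation. Augustino et al. [2] studied a short-step version for semidefinite optimization. Pirhaji, Mansouri and Zangiabadi [14] treated CQSCP with a residual proportional to the right-hand side. Their large-step method uses the NT scaling, $\sigma=\frac12$ and the constant step size $\frac1{50n}$. It stays in a two-sided wide neighborhood $\mathcal N_2(\gamma)$ and takes $O(n\log\frac1\varepsilon)$ iterations.

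In this paper, we find how much of the last result survives without scaling. We keep the fixed $\sigma$, the constant step size and the neighborhood. We allow any residual with $\|r\|_2\le\delta\mu$, where $\delta$ satisfies condition (3.3) below. This condition always admits $\delta=0$. Put $\rho=\sigma-\delta$. For central starting points, large $n$, small $\varepsilon$ and the best constant step size, the worst-case number of iterations is as follows.

| Range | Iterations needed to reach $\mu\le\varepsilon\mu_0$ |
|---|---|
| $\rho>\frac13$ | $\Theta(n^2\log\frac1\varepsilon)$ |
| $\rho=\frac13$ | $\Omega(n^2\log\frac1\varepsilon)$ and $O(n^2\log^2\frac1\varepsilon)$ |
| $\rho<\frac13$ | $\Theta\big(n^2\varepsilon^{-\frac{1-3\rho}{2(1-\rho)}}\log\frac1\varepsilon\big)$ |

In this setting, therefore, the unscaled method is polynomial in $n$ and $\log\frac1\varepsilon$ exactly when $\rho\ge\frac13$, and the exponent of $n$ is exactly two. The lower bound allows the constant step size to depend on the problem and on $\varepsilon$. It does not cover step sizes or centering parameters that change during the run.

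For the upper bound, we do not try to contract a proximity measure in each iteration. We write the deviation from the central path as a sum over all earlier iterations, and bound how much the later motion of the iterates can magnify each term. The magnification is $O(n\sqrt{\mu_j/\mu_k})$ between iterations $j$ and $k$, and the square root produces the threshold $\frac13$.

For the lower bound, a chain of linear constraints makes one entry of a $2\times2$ block oscillate $\Omega(\sqrt n)$ times. The resulting second-order errors have the same sign, and they are then magnified by the largest possible order. Two ingredients of this construction are classical. Folding by absolute values was used by Ben-Tal and Nemirovski [3], and repeated constraints were used to steer a central path by Deza, Nematollahi and Terlaky [4]. For comparison, the lower bound of Todd and Ye [16] for long-step methods in linear optimization is $\Omega(n^{1/3})$, for a broader class of step rules.

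Section 2 proves an inequality in Euclidean Jordan algebras, and Section 3 defines the method. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $n$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\preceq y$ if $y-x\in\mathcal K$. The norms $\|x\|_F$ and $\|x\|_2$ are the Euclidean norm and the maximum norm of the vector of eigenvalues of $x$. The operators $L(x)y=x\circ y$ and $Q_x=2L(x)^2-L(x^2)$ are self-adjoint. We write $\operatorname{Tr}$ for the trace of an operator on $\mathcal J$.

We use the following standard facts [5].

**(F1)** If $x$ has eigenvalues $\lambda_i$, then $L(x)$ and $Q_x$ act on the associated Peirce space $\mathcal J_{ij}$, $i\le j$, as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. The algebra is an orthogonal direct sum of simple algebras. In a simple algebra, $\dim\mathcal J_{ii}=1$, and the spaces $\mathcal J_{ij}$ with $i<j$ have a common dimension $d$. In rank one we take $d=0$.

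**(F2)** The cone $\mathcal K$ is self-dual. For all $u,v$, one has $Q_u\mathcal K\subseteq\mathcal K$ and $Q_{Q_uv}=Q_uQ_vQ_u$. If $u,v$ are invertible, then $(Q_uv)^{-1}=Q_u^{-1}v^{-1}$.

**(F3)** Every commutator $Z=[L(a),L(b)]$ is a derivation, that is, $[Z,L(z)]=L(Zz)$ for all $z$.

For $x\in\operatorname{int}(\mathcal K)$, define
$$\Phi_x:=Q_x^{1/2}L(x)^{-1}.$$

**Lemma 2.1.** *For $x\in\operatorname{int}(\mathcal K)$ and $u\in\mathcal J$,*
$$\Phi_x(x\circ u)=Q_x^{1/2}u,\qquad \Phi_x(x^{-1}\circ u)=Q_x^{-1/2}u,\qquad \Phi_xe=e,\qquad \|\Phi_xu\|_2\le\|u\|_2 .$$

*Proof.* The three identities follow from (F1), as does the formula $L(x)^{-1}=\int_0^\infty Q_{\exp(-tx/2)}\,dt$. By this formula and (F2), $\Phi_x$ preserves the order. Apply it to $-\|u\|_2e\preceq u\preceq\|u\|_2e$. □

For symmetric matrices, the next inequality is essentially the estimate on which Monteiro's analysis [9] rests. We give a proof for all Euclidean Jordan algebras. The last expression in it will let us compare different iterates.

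**Lemma 2.2.** *Let $x\in\operatorname{int}(\mathcal K)$, $u,v\in\mathcal J$, $a=Q_x^{-1/2}u$ and $b=Q_x^{1/2}v$. Then*
$$\|\Phi_x(u\circ v)\|_F^2\le2\langle a^2,b^2\rangle=2\langle Q_ux^{-1},Q_vx\rangle .$$

*Proof.* All three expressions are additive over simple summands, so assume that $\mathcal J$ is simple. By (F1) and polarization,
$$\operatorname{Tr}\big(L(z)L(z')\big)=d_0\langle z,z'\rangle+\tfrac d4\operatorname{tr}(z)\operatorname{tr}(z'),\qquad d_0=1+\tfrac d4(n-2)>0. \tag{2.1}$$

Put $G=Q_x^{-1/2}$ and $u\,\square\,v=L(u\circ v)+[L(u),L(v)]$. Since $(u\,\square\,v)z=\frac12(Q_{u+z}-Q_u-Q_z)v$, fact (F2) gives
$$G(u\,\square\,v)G^{-1}=(Gu)\,\square\,(G^{-1}v).$$

Let $z=\Phi_x(u\circ v)$. Then $x\circ Gz=u\circ v$, so the operator $u\,\square\,v-x\,\square\,Gz$ is skew-adjoint and its square has nonpositive trace. Its conjugate by $G$ is
$$a\,\square\,b-e\,\square\,z=L(a\circ b-z)+Z,\qquad Z=[L(a),L(b)].$$
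As $Z$ is skew-adjoint, we obtain $\operatorname{Tr}L(a\circ b-z)^2\le-\operatorname{Tr}Z^2$.

We have $\operatorname{tr}(Za)=-\langle a,Ze\rangle=0$. Hence (F3) and (2.1) give
$$\operatorname{Tr}Z^2=\operatorname{Tr}\big([Z,L(a)]L(b)\big)=d_0\langle Za,b\rangle=d_0\big(\|a\circ b\|_F^2-\langle a^2,b^2\rangle\big).$$
Using (2.1) again, we find
$$\|a\circ b-z\|_F^2+\|a\circ b\|_F^2\le\langle a^2,b^2\rangle ,$$
which implies the inequality. The equality follows from $a^2=GQ_uGe=GQ_ux^{-1}$ and $b^2=G^{-1}Q_vx$. □

We also note that $\langle a^2,b^2\rangle^{1/2}$ is at most $\|a\|_2\|b\|_F$ and at most $\|a\|_F\|b\|_2$.

## 3. The unscaled inexact method for CQSCP

Let $\mathcal H$ be a self-adjoint positive semidefinite operator on $\mathcal J$, and let $\mathcal A$ be a surjective linear map. The primal and dual problems are
$$\min\Big\{\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\},$$
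$$\max\Big\{-\tfrac12\langle x,\mathcal Hx\rangle+b^Ty:\ \mathcal A^Ty+s=\mathcal Hx+c,\ s\in\mathcal K\Big\}.$$
Let $\mathcal F^0$ be the set of feasible triples $(x,y,s)$ with $x,s\in\operatorname{int}(\mathcal K)$, and assume that it is nonempty. For such a triple, put
$$\mu=\frac{\langle x,s\rangle}n,\qquad w=Q_x^{1/2}s .$$
The triple is *central* if $w=\mu e$. There is a central point for each $\mu>0$. For $\gamma\in(0,1)$, the wide neighborhood of [14] is
$$\mathcal N_2(\gamma)=\big\{(x,y,s)\in\mathcal F^0:\ \gamma\mu\le\lambda_i(w)\le\mu/\gamma\ \text{ for all } i\big\}.$$

Fix $0\le\delta\le\sigma<1$ and a step size $\alpha\in(0,1]$. Each iteration solves
$$\begin{aligned}\mathcal A\Delta x&=0,\\ -\mathcal H\Delta x+\mathcal A^T\Delta y+\Delta s&=0,\\ x\circ\Delta s+s\circ\Delta x&=\sigma\mu e-x\circ s+r,\end{aligned}\tag{3.1}$$
with some residual satisfying
$$\|r\|_2\le\delta\mu, \tag{3.2}$$
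and moves to $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

System (3.1) is the inexact system of [14] with the scaling removed. In [14], the residual is a multiple of the scaled right-hand side, and therefore has spectral norm $O(\delta\mu)$. Here its direction is arbitrary. Example 6.2 explains why we compare it with $\mu$ and not with the unscaled right-hand side.

We denote the iterates by $(x^k,y^k,s^k)$ and their duality measures by $\mu_k$. A run *succeeds in $K$ iterations* if $K$ is the first index with $\mu_K\le\varepsilon\mu_0$, and the iterates $0,\dots,K$ exist and lie in $\mathcal N_2(\gamma)$.

The *cost* of a problem with a given starting point is the least $K$ for which some $\alpha$ makes every run obeying (3.2) succeed in at most $K$ iterations. Let $K^*(n,\varepsilon)$ be the supremum of this cost over all problems of rank $n$ and all central starting points.

Throughout the paper,
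$$\rho=\sigma-\delta,\qquad \kappa=\max\Big\{0,\frac{1-3\rho}{2(1-\rho)}\Big\},\qquad \theta=\min\Big\{1-\gamma,\frac12\Big\}.$$
For the upper bound we assume
$$\sigma+\delta<1,\qquad 4\delta\le\theta\rho . \tag{3.3}$$
All constants in $O$, $\Omega$ and $\Theta$ depend only on $\sigma$, $\delta$ and $\gamma$.

## 4. Convergence analysis of the unscaled method

In this section we assume (3.3), and we take $\alpha$ so small that
$$12\alpha\sqrt n\le1,\qquad 28\alpha\le1-\sigma-\delta. \tag{4.1}$$
We first examine a single iteration. For semidefinite optimization, solvability of the Newton system in the region below is due to Monteiro and Zanjácomo [11].

**Lemma 4.1.** *Let $(x,y,s)\in\mathcal F^0$ and $\|w-\mu e\|_2\le\mu/2$. Then (3.1) has a unique solution for every $r$. If (3.2) holds, then $d_x=Q_x^{-1/2}\Delta x$ and $d_s=\mu^{-1}Q_x^{1/2}\Delta s$ satisfy*
$$\langle d_x,d_s\rangle\ge0,\qquad \|d_x\|_F^2+\|d_s\|_F^2\le28n .$$

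*Proof.* The first two equations of (3.1) give $\mu\langle d_x,d_s\rangle=\langle\Delta x,\mathcal H\Delta x\rangle\ge0$. Thus $\|d_x\|_F^2+\|d_s\|_F^2\le\|d_x+d_s\|_F^2$.

Write $s=\mu x^{-1}+t$ with $t=Q_x^{-1/2}(w-\mu e)$, and apply $\Phi_x$ to the third equation. By Lemma 2.1,
$$\mu(d_x+d_s)+\Phi_x(\Delta x\circ t)=\sigma\mu e-w+\Phi_xr .$$
Lemma 2.2 gives $\|\Phi_x(\Delta x\circ t)\|_F\le\mu\|d_x\|_F/\sqrt2$. Hence
$$\Big(1-\frac1{\sqrt2}\Big)\mu\|d_x+d_s\|_F\le\|\sigma\mu e-w+\Phi_xr\|_F .$$
The same argument shows that the homogeneous system has only the zero solution, so the square system (3.1) is nonsingular. Under (3.2), the last right-hand side is at most $\sqrt n\,(\frac32-\sigma+\delta)\mu\le\frac32\sqrt n\,\mu$. This gives the stated bound. □

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1 and (3.2), the next iterate belongs to $\mathcal F^0$ and satisfies $x^+\preceq\frac32x$, $(x^+)^{-1}\preceq2x^{-1}$ and*
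$$\big(1-(1-\rho)\alpha\big)\mu\le\mu^+\le\Big(1-\frac{1-\sigma-\delta}2\,\alpha\Big)\mu . \tag{4.2}$$

*Proof.* By (4.1), both $\alpha\|d_x\|_F$ and $\alpha\|d_s\|_F$ are less than $\frac12$. The first assertions follow from
$$x^+=Q_x^{1/2}(e+\alpha d_x),\qquad s^+=Q_x^{-1/2}(w+\alpha\mu d_s).$$
Moreover,
$$x^+\circ s^+=(1-\alpha)\,x\circ s+\alpha\sigma\mu e+\alpha r+\alpha^2\Delta x\circ\Delta s. \tag{4.3}$$
Take traces, and use $|\operatorname{tr}r|\le n\delta\mu$, $0\le\langle\Delta x,\Delta s\rangle\le14n\mu$ and (4.1). □

The next lemma bounds the size, at iteration $k$, of an error committed at iteration $j$.

**Lemma 4.3.** *Suppose that the iterates $0,\dots,k-1$ lie in $\mathcal F^0$ and satisfy $\|w-\mu e\|_2\le\mu/2$. Then, for $j<k$ and $u,v\in\mathcal J$,*
$$\|\Phi_{x^k}(u\circ v)\|_F\le5n\sqrt{\frac{\mu_j}{\mu_k}}\;\big\|Q_{x^j}^{-1/2}u\big\|_2\,\big\|Q_{x^j}^{1/2}v\big\|_F .$$

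*Proof.* Put $i=k-1$, $A=\langle x^i,(x^j)^{-1}\rangle$ and $B=\langle x^j,(x^i)^{-1}\rangle$. These are the traces of the elements $Q_{x^j}^{-1/2}x^i$ and $Q_{x^j}^{1/2}(x^i)^{-1}$ of $\mathcal K$. Therefore $x^i\preceq Ax^j$ and $(x^i)^{-1}\preceq B(x^j)^{-1}$. By Lemma 4.2,
$$x^k\preceq\tfrac32Ax^j,\qquad (x^k)^{-1}\preceq2B(x^j)^{-1}.$$
Lemma 2.2 and (F2) now give
$$\|\Phi_{x^k}(u\circ v)\|_F^2\le6AB\,\big\langle Q_u(x^j)^{-1},Q_vx^j\big\rangle\le6AB\,\big\|Q_{x^j}^{-1/2}u\big\|_2^2\,\big\|Q_{x^j}^{1/2}v\big\|_F^2 .$$

Feasibility implies $\langle x^i-x^j,s^i-s^j\rangle\ge0$. Both iterates satisfy $s\succeq\frac12\mu x^{-1}$, and $\mu_k\le\mu_i\le\mu_j$. Hence
$$\sqrt{AB\mu_i\mu_j}\le\tfrac12(A\mu_j+B\mu_i)\le\langle x^i,s^j\rangle+\langle x^j,s^i\rangle\le n(\mu_i+\mu_j)\le2n\mu_j .$$
Thus $6AB\le24n^2\mu_j/\mu_k$, and the lemma follows. □

**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, put $\nu=\|w^0-\mu_0e\|_F/\mu_0$ and $F_j=(1-\alpha)^{k-j}(\mu_j/\mu_k)^{3/2}$. Then*
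$$\frac{\|w^k-\mu_ke\|_2}{\mu_k}\le\frac\theta2+5n\nu F_0+168\,\alpha^2n^2\sum_{j<k}F_j .$$

*Proof.* Let $\Pi z=z-\frac{\operatorname{tr}z}ne$. Iterating (4.3) gives
$$\Pi(x^k\circ s^k)=(1-\alpha)^k\,\Pi(x^0\circ s^0)+\sum_{j<k}(1-\alpha)^{k-1-j}\Big(\alpha\Pi r^j+\alpha^2\Pi(\Delta x^j\circ\Delta s^j)\Big).$$
Apply $\Phi_{x^k}/\mu_k$. The left side becomes $(w^k-\mu_ke)/\mu_k$. We bound the three kinds of terms on the right.

Since $\Pi(x^0\circ s^0)=x^0\circ(s^0-\mu_0(x^0)^{-1})$, Lemma 4.3 bounds the first term by $5n\nu F_0$.

The residual terms vanish if $\delta=0$. Otherwise, Lemma 2.1 gives $\|\Phi_{x^k}\Pi r^j\|_2\le2\delta\mu_j$. By (4.2) and (3.3), these terms contribute at most
$$2\delta\alpha\sum_{i\ge1}\frac{(1-\alpha)^{i-1}}{(1-(1-\rho)\alpha)^i}=\frac{2\delta}\rho\le\frac\theta2 .$$

Finally, Lemmas 4.1 and 4.3 give
$$\|\Phi_{x^k}\Pi(\Delta x^j\circ\Delta s^j)\|_2\le5n\sqrt{\mu_j/\mu_k}\cdot14n\mu_j+14\mu_j\le84n^2\mu_j^{3/2}\mu_k^{-1/2}.$$
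As $1-\alpha\ge\frac12$, the result follows. □

### 4.1. Iteration bound

Define
$$E=\begin{cases}\varepsilon^{-\kappa},&\rho\ne\frac13,\\ \log\frac1\varepsilon,&\rho=\frac13.\end{cases}$$
In particular, $E=1$ when $\rho>\frac13$.

**Theorem 4.5.** *Assume (3.3). There is a constant $c_0>0$, depending only on $\sigma,\delta,\gamma$, with the following property. Consider any CQSCP of rank $n$, any $\varepsilon\in(0,\frac12]$, and a starting point in $\mathcal F^0$ and a step size such that*
$$\|w^0-\mu_0e\|_F\le\frac{c_0\mu_0}{nE},\qquad 0<\alpha\le\frac{c_0}{n^2E}.$$
*Then every run obeying (3.2) succeeds in $O(\alpha^{-1}\log\frac1\varepsilon)$ iterations. For the largest such $\alpha$, this is $O(n^2E\log\frac1\varepsilon)$.*

*Proof.* Take $c_0$ small enough for (4.1) to hold. We prove by induction that $\|w^k-\mu_ke\|_2\le\theta\mu_k$ up to and including the first index with $\mu_k\le\varepsilon\mu_0$. This inequality implies membership in $\mathcal N_2(\gamma)$, and (4.2) then gives the iteration count.

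The case $k=0$ holds for small $c_0$. Suppose that the inequality holds before $k$, and that $\mu_{k-1}>\varepsilon\mu_0$. By Lemma 4.2, iterate $k$ lies in $\mathcal F^0$ and $\mu_k\ge\varepsilon\mu_0/2$.

Put $t_i=(1-\alpha)^{-(1-\rho)i}$. Since $(1-\alpha)^{1-\rho}\le1-(1-\rho)\alpha$, inequality (4.2) gives $\mu_{k-i}/\mu_k\le\min\{t_i,2/\varepsilon\}$. Consequently,
$$F_{k-i}\le t_i^{-1/(1-\rho)}\min\{t_i,2/\varepsilon\}^{3/2}.$$
Let
$$\kappa_0=\frac32-\frac1{1-\rho}=\frac{1-3\rho}{2(1-\rho)} .$$
The bound on $F_{k-i}$ equals $t_i^{\kappa_0}$ when $t_i\le2/\varepsilon$. Otherwise it is at most $(2/\varepsilon)^{\kappa_0}\cdot2/(\varepsilon t_i)$.

The numbers $t_i$ form a geometric progression with ratio at least $\exp((1-\rho)\alpha)$. If $\kappa_0\ne0$, we sum two geometric series. If $\kappa_0=0$, the first range contributes $O(\alpha^{-1}\log\frac1\varepsilon)$ terms, each at most one. In all cases,
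$$F_0=O(E),\qquad \sum_{j<k}F_j=O(E/\alpha).$$
Lemma 4.4 now gives $\|w^k-\mu_ke\|_2/\mu_k\le\theta/2+O(c_0)$. This is at most $\theta$ for small $c_0$. □

## 5. Analysis of a worst-case problem

In this section, $\gamma\in(0,1)$ and $0\le\delta\le\sigma<1$ are arbitrary. We always choose $r=-\delta\mu e$, so that (3.1) is the exact AHO system with centering parameter $\rho$. We assume that $0<\varepsilon\le\gamma^5/240$, and that $n$ exceeds a sufficiently large constant depending only on $\gamma$ and $\rho$.

### 5.1. The problem

Define the constants
$$\Gamma=1/\gamma,\qquad M=\lceil64\Gamma^2\rceil,\qquad \beta=6\Gamma^2,\qquad \mu_0=60\Gamma^4,\qquad D=8(M+2)\Gamma\mu_0 .$$
Let $N=\lceil n/3\rceil$, and let $m$ be the largest integer with $6D4^m\le N$. Put
$$\omega=\Big\lfloor\frac{2^m}{5\mu_0}\Big\rfloor=\Theta(\sqrt n),\qquad \ell_j=2^{m-j},\qquad R=\big\lceil\sqrt{n^3/\varepsilon}\,\big\rceil,\qquad P=\operatorname{diag}(1,R).$$
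Define costs by $f_m=3D$ and $f_j=D(3/2)^{m-j}+\sum_{i>j}f_i$ for $1\le j<m$. Downward induction gives
$$\sum_{i\ge j}f_i=6D\ell_j-3D(3/2)^{m-j}\le6D\ell_j .$$
It follows that
$$\sum_jf_j\ell_j\le N,\qquad \omega\sum_jf_j\le\frac N2 . \tag{5.1}$$

We take $\mathcal H=0$ and describe the dual problem. Its variables are $y=(p,q,v,u_1,\dots,u_m)$, and $u_0$ abbreviates $1+\omega q$:
$$\begin{aligned}\max\quad&\beta p-Nq+Dv-\sum_{j=1}^mf_ju_j\\ \text{s.t.}\quad&PSP\succeq0,\quad\text{where } S=\begin{pmatrix}p&v\\v&q\end{pmatrix},\\ &p\ge0,\quad q\ge0,\quad v\ge0&&(M\text{ copies of each}),\\ &N-p\ge0,\quad 1+q\ge0&&(N\text{ copies of each}),\\ &u_j\pm(u_{j-1}-\ell_j)\ge0&&(1\le j\le m),\\ &u_m-v\ge0 .\end{aligned}\tag{5.2}$$
These constraints have total rank $2N+3M+2m+3\le n$. We add copies of the constraint $1\ge0$ until the rank is $n$. The cone is then $\mathcal S^2_+\times\mathbb R_+^{n-2}$. The slacks determine $y$, so $\mathcal A$ is surjective.

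Write the primal matrix block as $P^{-1}XP^{-1}$. For a scalar constraint $t\ge0$, let $x[t]$ be the sum of the primal variables of its copies. Let $x_j^\pm$ be the primal variables of the two constraints $u_j\pm(u_{j-1}-\ell_j)\ge0$, and put $\Lambda_j=x_j^++x_j^-$. The primal equations are
$$x[N-p]=\beta+x[p]+X_{11}, \tag{5.3}$$
$$N=x[1+q]+x[q]+X_{22}+\omega(x_1^+-x_1^-), \tag{5.4}$$
$$x[u_m-v]=D+x[v]+2X_{12}, \tag{5.5}$$
$$f_m=\Lambda_m+x[u_m-v],\qquad f_j=\Lambda_j+x_{j+1}^+-x_{j+1}^-\quad(j<m). \tag{5.6}$$

A strictly feasible primal point is obtained from $X=I$, $x[p]=x[q]=x[v]=1$ and $x_j^+=x_j^-$. A strictly feasible dual point is obtained from $p=N/2$, $q=v=1$ and successively large $u_j$. We start the method at the central point with duality measure $\mu_0$.

### 5.2. Location of the iterates

Call a point of $\mathcal F^0$ *admissible* if $\mu\le\mu_0$, every scalar product $x_is_i$ lies in $[\gamma\mu,\Gamma\mu]$, and $\operatorname{tr}(XS)\le2\Gamma\mu$.

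**Lemma 5.1.** *In a successful run, $\mu_k=(1-(1-\rho)\alpha)^k\mu_0$, and every point on a segment between consecutive iterates is admissible.*

*Proof.* Since $\mathcal H=0$, we have $\langle\Delta x,\Delta s\rangle=0$. Thus $\mu$ decreases linearly along each segment, as stated.

Let $z(t)$ be a scalar product, or $\frac12\operatorname{tr}(XS)$, or the duality measure, at the fraction $t\in[0,1]$ of the segment starting at iterate $k$. By (3.1),
$$z(t)=t^2z(1)+(1-t)\big[(1+t-t\alpha)z(0)+t\alpha\rho\mu_k\big].$$
All coefficients are nonnegative. The inequalities $\gamma\mu\le z\le\Gamma\mu$ therefore pass from the endpoints to the whole segment. □

Let $\psi(t)$ be the distance from $t$ to the nearest even integer.

**Lemma 5.2.** *At every admissible point, the following hold.*

(i) $\max\{\frac23\gamma\mu-1,\ 32\mu/N\}\le q\le3\mu+1$ *and* $16\le p\le N$. *If $\mu\le3\Gamma$, then $p\ge N/2$.*

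(ii) $v^2\le pq/4$, $\ pX_{11}+qX_{22}\le4\Gamma\mu$ *and* $|X_{12}|\le D/4$.

(iii) $|v-\psi(\omega q)|\le\frac18$.

(iv) *If $\mu\ge12\Gamma^3$, then $p=O(1)$. If $\mu\le\gamma/4$, then $q=O(\mu/n)$.*

*Proof.* Downward induction in (5.6) gives
$$\Lambda_j\le\sum_{i\ge j}f_i\quad(j\le m),\qquad \Lambda_j\ge D(3/2)^{m-j}\quad(j<m). \tag{5.7}$$
By (5.1) and (5.4),
$$N/2\le x[1+q]+x[q]+X_{22}\le3N/2. \tag{5.8}$$

*Part (i).* We have $x[1+q]\ge\gamma N\mu/(1+q)$ and $x[q]\ge\gamma M\mu/q$. With (5.8), these give both lower bounds on $q$.

The point $p=N$, $q=v=0$, $u_j=\ell_j-1$ is dual feasible, and by (5.1) its objective value is at least $\beta N-N$. The current dual objective value is at most $\beta N-Nq$, because $Dv\le f_mu_m$. The current duality gap is $n\mu\le3N\mu$. Weak duality gives $q\le3\mu+1$.

If $p\le N/2$, then (5.3) gives $\gamma M\mu/p\le x[N-p]\le2\Gamma\mu$. Thus $p\ge16$ in all cases. Equation (5.3) also gives $\beta\le\Gamma N\mu/(N-p)$, so $p\ge N/2$ when $\mu\le3\Gamma$.

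*The upper bound on $v$.* Let $e_j=u_j-|u_{j-1}-\ell_j|$, which is the smaller slack of the $j$th pair. Then $0<e_j\le2\Gamma\mu/\Lambda_j$.

By (i), $0\le u_0\le2^m$. The map $t\mapsto|t-\ell_j|$ is 1-Lipschitz and sends $[0,2\ell_j]$ onto $[0,\ell_j]$. For $j<m$, it preserves the distance to the odd integers. For $j=m$, it equals that distance on $[0,2]$. The composition of these maps therefore sends $u_0$ to $\psi(\omega q)$. By (5.7),
$$|u_m-e_m-\psi(\omega q)|\le\sum_{j<m}e_j\le\frac{4\Gamma\mu}D . \tag{5.9}$$

We claim that
$$v\le\psi(\omega q)+\frac{\mu}{8\mu_0}. \tag{5.10}$$
To prove this, we may assume $v>\mu/(8\mu_0)=(M+2)\Gamma\mu/D$. Since
$$v\,(x[v]+2X_{12})\le M\Gamma\mu+\operatorname{tr}(XS)\le(M+2)\Gamma\mu,$$
equation (5.5) gives $x[u_m-v]\le2D$. Hence $\Lambda_m\ge D$ and $e_m\le2\Gamma\mu/D$. Now (5.10) follows from $v\le u_m$ and (5.9). In particular, $v\le2$.

*Part (ii).* If $\mu\ge3\Gamma$, then $q\ge1$, so $pq\ge16$ and $v^2\le pq/4$.

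If $\mu\le3\Gamma$, then $p\ge N/2$ and $pq\ge16\mu$. Moreover, (5.10) gives $v\le\omega q+\mu\le Nq/16$, since $\omega\le N/32$. Hence $v^2\le2v\le pq/4$.

In both cases $S\succeq\frac12\operatorname{diag}(p,q)$, so $pX_{11}+qX_{22}\le2\operatorname{tr}(XS)\le4\Gamma\mu$. It follows that
$$|X_{12}|\le\sqrt{X_{11}X_{22}}\le\frac{2\Gamma\mu}{\sqrt{pq}}\le\frac{\Gamma\mu_0}2\le\frac D4 .$$

*Part (iii).* By (ii) and (5.5), $x[u_m-v]\ge D/2$. Thus $u_m-v\le2\Gamma\mu/D$, and (5.9) gives $v\ge\psi(\omega q)-6\Gamma\mu/D$. Together with (5.10), this proves (iii).

*Part (iv).* By (ii), (5.3) and (5.8),
$$\gamma\mu\le\beta+\frac{(M+4)\Gamma\mu}p,\qquad \frac N2\le\Gamma N\mu+\frac{(M+4)\Gamma\mu}q .$$
Both assertions follow. □

### 5.3. Accumulation of second-order errors

From now on, suppose that the run succeeds in $K$ iterations. Let $K_1$, $K_2$ and $K_3$ be the first indices at which $\mu_k$ is at most $12\Gamma^3$, $3\Gamma$ and $\gamma/4$, respectively. Since $\varepsilon\mu_0\le\gamma/4$, Lemma 5.1 gives
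$$1\le K_1\le K_2\le K_3\le K,\qquad K_3=O(1/\alpha).$$
At an iterate, put
$$W=S^{1/2}XS^{1/2},\qquad A=S^{1/2}\Delta X\,S^{1/2},\qquad B=S^{-1/2}\Delta S\,S^{-1/2}.$$
The eigenvalues of $W$ lie in $[\gamma\mu,\Gamma\mu]$.

**Lemma 5.3.** *At every iterate $k<K$,*
$$\|A\|_F=O(\mu\sqrt n),\qquad \|B\|_F=O(\sqrt n),\qquad \Delta v=O(v\sqrt n),\qquad \Delta q=O(1).$$

*Proof.* For the scalar coordinates, let $t_i=\Delta s_i/s_i$, $w_i=x_is_i$ and $\xi_i=\rho\mu-w_i$. Then $|\xi_i|\le\Gamma\mu$ and
$$\Delta x_i\Delta s_i=\xi_it_i-w_it_i^2. \tag{5.11}$$
Let $\|t\|$ be the Euclidean norm of the vector $(t_i)$. Because of the $M$ copies, each of $|\Delta p|/p$, $|\Delta q|/q$ and $|\Delta v|/v$ is at most $\|t\|/\sqrt M$. From $v^2\le pq/4$ and $S\succeq\frac12\operatorname{diag}(p,q)$, we obtain
$$\|B\|_F\le4\|t\|/\sqrt M\le\gamma\|t\|/2 .$$

Apply $\Phi_{PSP}$ to the matrix block of the third equation in (3.1). The counterparts of $W,A,B$ formed from $PSP$ and $P^{-1}XP^{-1}$ are their conjugates by the orthogonal matrix $(PSP)^{-1/2}PS^{1/2}$. Lemmas 2.1 and 2.2 therefore give
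$$\|A\|_F\le\|\rho\mu I-W\|_F+\sqrt2\,\|W\|_2\|B\|_F\le\sqrt2\,\Gamma\mu(1+\|B\|_F).$$

Now $\langle\Delta x,\Delta s\rangle=0$ and (5.11) imply
$$\gamma\|t\|^2\le\Gamma\sqrt n\,\|t\|+\frac{\|A\|_F\|B\|_F}\mu\le(\Gamma\sqrt n+1)\|t\|+\frac\gamma2\|t\|^2 .$$
Thus $\|t\|=O(\sqrt n)$, which proves the first three bounds. The last follows from $N(\Delta q)^2/(1+q)^2\le\|t\|^2$ and $q=O(1)$. □

**Lemma 5.4.** *One has $\alpha=O(1/n)$ and*
$$\sum_{k<K_1}\alpha^2v_k(\Delta v_k)^2=\Omega(\alpha n).$$

*Proof.* By Lemma 5.2(i), $q_0\ge40\Gamma^3-1$ and $q_{K_1}\le36\Gamma^3+1$. Along the polygonal path through the iterates, $\omega q$ therefore passes through at least $\omega+1$ consecutive integers. By Lemmas 5.1 and 5.2(iii), $v$ crosses the interval $[\frac18,\frac78]$ at least $\omega$ times. Since $v$ is affine on each segment,
$$\sum_{k<K_1}|v_{k+1}-v_k|\ge\frac{3\omega}4,\qquad \sum_{k<K_1}\big|v_{k+1}^{3/2}-v_k^{3/2}\big|\ge\frac{3\omega}4 . \tag{5.12}$$
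By the Cauchy–Schwarz inequality,
$$\sum_{k<K_1}\alpha^2(\Delta v_k)^2=\Omega(\omega^2/K_1)=\Omega(\alpha n).$$

Let $i$ be one copy of the constraint $v\ge0$. From (5.11) and $\xi_it_i\le\frac12w_it_i^2+\xi_i^2/(2w_i)$, we get
$$\tfrac12\alpha^2w_it_i^2\le w_i-w_i^++O(\alpha).$$
For $k<K_1$ we have $w_i\ge1$ and $|t_i|\ge|\Delta v|/2$. Summing over these $k$ gives $\sum_{k<K_1}\alpha^2(\Delta v_k)^2=O(1)$. Hence $\alpha=O(1/n)$.

By Lemma 5.3, we now have $v_{k+1}\le2v_k$ for large $n$. Thus $|v_{k+1}^{3/2}-v_k^{3/2}|\le3\alpha\sqrt{v_k}\,|\Delta v_k|$. The second inequality in (5.12) and the Cauchy–Schwarz inequality complete the proof. □

The off-diagonal entry of the matrix block of $x\circ s$ is $Rh/2$, and that of $\Delta x\circ\Delta s$ is $Rg/2$, where
$$h=(XS)_{12}+R^{-2}(XS)_{21},\qquad g=(\Delta X\Delta S)_{12}+R^{-2}(\Delta X\Delta S)_{21}.$$
Since the starting point is central, (4.3) gives
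$$h_0=0,\qquad h_{k+1}=(1-\alpha)h_k+\alpha^2g_k . \tag{5.13}$$

**Lemma 5.5.** *Let $\varphi=\mu\sqrt{q/p}$. Then $h_k=O(\varphi_k)$ for $k\le K$, and $g_k=O(n\varphi_k)$ for $k<K$. At every iterate $k<K_2$, there is a positive number $\pi=\Theta(p)$ such that*
$$g=\frac{2vX_{11}-h}{\pi}\,(\Delta v)^2+O(\sqrt n). \tag{5.14}$$

*Proof.* By Lemma 5.2(ii), a matrix $Y=S^{-1/2}ZS^{1/2}$ satisfies
$$|Y_{12}|\le\sqrt{2q/p}\,\|Z\|_F,\qquad |Y_{21}|\le\sqrt{2p/q}\,\|Z\|_F .$$
Lemma 5.4 gives $\alpha\le\frac12$, so $\mu_k\ge\varepsilon\mu_0/2$ for $k\le K$. By Lemma 5.2(i), $p/q=O(n^2/\varepsilon)$. The choice of $R$ then gives
$$R^{-2}|Y_{21}|=O\big(n^{-1}\sqrt{q/p}\,\|Z\|_F\big). \tag{5.15}$$
The matrices $XS$, $\Delta X\,S+X\Delta S$ and $\Delta X\Delta S$ have this form with $Z=W$, $A+WB$ and $AB$, respectively. With Lemma 5.3, this proves the first two assertions.

Now let $k<K_2$. Lemmas 5.2 and 5.3 show that

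- $\mu$ and $q$ are $\Theta(1)$, and $X_{11}=O(1/p)$;
- $\varphi$, $v$, $X_{12}$ and $\Delta q$ are $O(1)$;
- $\Delta v$ and $\Delta X_{12}$ are $O(\sqrt n)$.

By these estimates and (5.15), the $(1,1)$ and $(1,2)$ entries of the Newton equation give
$$\begin{aligned}p\Delta X_{11}+v\Delta X_{12}+X_{11}\Delta p+X_{12}\Delta v&=O(1),\\ v\Delta X_{11}+q\Delta X_{12}+X_{11}\Delta v&=O(1).\end{aligned}$$
Eliminating $\Delta X_{12}$, we obtain
$$(pq-v^2)\Delta X_{11}+qX_{11}\Delta p=(vX_{11}-qX_{12})\Delta v+O(1). \tag{5.16}$$

Every scalar coordinate satisfies $\Delta x_i=-x_i\Delta s_i/s_i+O(x_i)$. Also $x[p]=O(1)$, and hence $x[N-p]=O(1)$ by (5.3). Since the direction preserves (5.3),
$$\Delta X_{11}=\eta\,\Delta p+O(1),\qquad \eta=\frac{x[p]}p+\frac{x[N-p]}{N-p}=\Omega(p^{-2}).$$
Thus $0<qX_{11}/\eta=O(p)$, and the number $\pi:=pq-v^2+qX_{11}/\eta$ is $\Theta(p)$. Substituting for $\Delta p$ in (5.16) gives
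$$\Delta X_{11}=\frac{vX_{11}-qX_{12}}\pi\,\Delta v+O(1).$$

Finally, (5.15) gives
$$g=\Delta X_{11}\Delta v+\Delta X_{12}\Delta q+O(1),\qquad h=vX_{11}+qX_{12}+O(1/n).$$
The last three formulas imply (5.14). □

**Lemma 5.6.** *The number $h_{K_2}$ is positive, and $h_{K_2}=\Omega(\alpha n)$.*

*Proof.* For $k<K_2$, equations (5.13) and (5.14) give
$$h^+=\Big(1-\alpha-\frac{\alpha^2(\Delta v)^2}\pi\Big)h+\frac{2X_{11}}\pi\,\alpha^2v(\Delta v)^2+O(\alpha^2\sqrt n).$$
Since $\alpha(\Delta v)^2=O(\alpha n)=O(1)$, the coefficient of $h$ lies between $1-O(\alpha)$ and $1$. There are $K_2=O(1/\alpha)$ such coefficients. For large $n$, every product of them lies between a positive constant and $1$.

The middle term is always nonnegative. For $k<K_1$, we have $p=O(1)$ by Lemma 5.2(iv), and $X_{11}\ge\gamma\mu/p$ because $X\succeq\gamma\mu S^{-1}$. Hence $X_{11}/\pi=\Omega(1)$ for these $k$.

Starting from $h_0=0$ and using Lemma 5.4, we obtain $h_{K_2}\ge\Omega(\alpha n)-O(\alpha\sqrt n)$. This proves the lemma for large $n$. □

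### 5.4. Complexity bound

**Theorem 5.7.** *Let $\gamma\in(0,1)$ and $0\le\delta\le\sigma<1$. There are constants $n_0$ and $C$, depending only on $\gamma$ and $\rho$, such that the following holds for $n\ge n_0$ and $0<\varepsilon\le\gamma^5/240$. Run the method on problem (5.2) from the central point with duality measure $\mu_0$, with a constant step size $\alpha\in(0,1]$ and the residuals $r=-\delta\mu e$. If the run succeeds in $K$ iterations, then*
$$\alpha\le\frac{C\varepsilon^\kappa}{n^2},\qquad K\ge\frac{n^2\varepsilon^{-\kappa}}{2C}\log\frac1\varepsilon .$$

*Proof.* For $k\ge K_2$, Lemma 5.2 gives $p\ge N/2$ and $q=O(\mu)$. For $k\ge K_3$, it gives $q=O(\mu/n)$. By Lemma 5.5,
$$g_k=O\big(\sqrt n\,\mu_k^{3/2}\big)\quad(K_2\le k<K),\qquad h_k=O\big(\mu_k^{3/2}/n\big)\quad(K_3\le k\le K).$$
Put
$$\zeta=\frac{(1-(1-\rho)\alpha)^{3/2}}{1-\alpha},\qquad\text{so that}\qquad \log\zeta=\frac{3\rho-1}2\,\alpha+O(\alpha^2).$$
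Then $(1-\alpha)^{-k}\mu_k^{3/2}=\mu_0^{3/2}\zeta^k$. By (5.13),
$$(1-\alpha)^{-K_2}h_{K_2}=(1-\alpha)^{-k}h_k-\alpha^2\sum_{j=K_2}^{k-1}(1-\alpha)^{-j-1}g_j .$$
With Lemma 5.6, this yields
$$\alpha n=O\Big(\frac{\zeta^k}n+\alpha^2\sqrt n\sum_{j<k}\zeta^j\Big)\qquad(K_3\le k\le K). \tag{5.17}$$

First take $k=K_3=O(1/\alpha)$. All powers of $\zeta$ in (5.17) are then $O(1)$, so $\alpha n=O(1/n+\alpha\sqrt n)$. For large $n$, this gives $\alpha=O(n^{-2})$. This is the required bound when $\rho\ge\frac13$.

Now let $\rho<\frac13$, and take $k=K$. For large $n$ we have $-\log\zeta=\Omega(\alpha)$, so $\sum_j\zeta^j=O(1/\alpha)$. Thus (5.17) gives $\alpha=O(\zeta^K/n^2)$. Moreover,
$$\zeta^K=(\mu_K/\mu_0)^{\kappa'}\le\varepsilon^{\kappa'},\qquad \kappa'=\frac{\log\zeta}{\log(1-(1-\rho)\alpha)}=\kappa+O(\alpha)\ge\frac\kappa2 .$$
In particular, $\alpha=O(\varepsilon^{\kappa/2})$, and so $\alpha\log\frac1\varepsilon=O(1)$. Therefore $\varepsilon^{\kappa'}=O(\varepsilon^\kappa)$, which proves the bound on $\alpha$.

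The bound on $K$ follows from $\varepsilon\ge\mu_K/\mu_0\ge\exp(-2\alpha K)$. □

Theorems 4.5 and 5.7 together give the main result.

**Theorem 5.8.** *Fix $\gamma\in(0,1)$ and $0\le\delta\le\sigma<1$ satisfying (3.3). For $n\ge n_0$ and $0<\varepsilon\le\gamma^5/240$, the worst-case cost of the unscaled constant-step method from central starting points satisfies*
$$K^*(n,\varepsilon)=\Theta\Big(n^2\varepsilon^{-\kappa}\log\frac1\varepsilon\Big)\qquad\text{if }\ \sigma-\delta\ne\tfrac13 .$$
*If $\sigma-\delta=\frac13$, then $K^*(n,\varepsilon)$ is $\Omega(n^2\log\frac1\varepsilon)$ and $O(n^2\log^2\frac1\varepsilon)$.*

## 6. Examples

**Example 6.1.** The values $\gamma=\sigma=0.5$ and $\delta=0.05$ used in [14] satisfy (3.3), with $\rho=0.45$. The unscaled method therefore has complexity $\Theta(n^2\log\frac1\varepsilon)$. For large $n$, the step size $\frac1{50n}$ of [14] fails on problem (5.2). Taking $\delta=0$ in Theorem 5.7 shows that it fails even with exact directions.

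With exact directions, $\sigma=\frac14$ gives $\Theta(n^2\varepsilon^{-1/6}\log\frac1\varepsilon)$ iterations, and $\sigma=0$ gives $\Theta(n^2\varepsilon^{-1/2}\log\frac1\varepsilon)$.

A small residual can move the method across the threshold. Let $\gamma=0.5$ and $\sigma=0.35$. The complexity is $\Theta(n^2\log\frac1\varepsilon)$ for $\delta=0.01$, but $\Theta(n^2\varepsilon^{-1/34}\log\frac1\varepsilon)$ for $\delta=0.03$.

**Example 6.2.** In Theorem 4.5, condition (3.2) cannot be replaced by the relative test $\|r\|_2\le\delta\|\xi\|_2$ with $\xi=\sigma\mu e-x\circ s$, for any $\delta>0$. Consider the problem $\min\{X_{11}:X_{22}=1,\ X\succeq0\}$ and the strictly feasible pair
$$X=\begin{pmatrix}T^2&\nu T\\ \nu T&1\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&T^2\end{pmatrix},\qquad 0<\nu\le\tfrac12,\quad T>0 .$$
Here $\mu=T^2$, and $w$ has the eigenvalues $(1\pm\nu)\mu$. By the choice of $\nu$, the pair can be made as close to central as we wish.

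The off-diagonal entry of $\xi$ shows that $\|\xi\|_2\ge\nu T\mu/2$. If $T\ge2/(\nu\alpha\delta)$, the residual $r=-\mu e/\alpha$ passes the relative test. By (4.3), the next duality measure is $-\alpha(1-\sigma)\mu<0$, so the next iterate lies outside the cone.

## 7. Conclusions and remarks

We have determined how far the large-step result of [14] extends to the unscaled Newton system, for a fixed centering parameter, a constant step size and central starting points. Under (3.3), a polynomial bound survives exactly when $\sigma-\delta\ge\frac13$. Its dependence on the rank is then $n^2$ in place of $n$. A single $2\times2$ block and $O(\log n)$ equality constraints suffice to force this loss.

Two questions remain open. At $\sigma-\delta=\frac13$, our bounds differ by a factor $\log\frac1\varepsilon$. Also, the proof of Theorem 5.7 uses the constant step size to keep the lower-order errors from cancelling the main one. We do not know whether an adaptive step rule with fixed $\sigma$ can beat $n^2$.

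## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, *SIAM J. Optim.* **8** (1998) 746–768.

[2] B. Augustino, G. Nannicini, T. Terlaky and L. F. Zuluaga, Quantum interior point methods for semidefinite optimization, arXiv:2112.06025.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* **26** (2001) 193–205.

[4] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* **113** (2008) 1–14.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford Univ. Press, New York, 1994.

[6] J. Gondzio, Convergence analysis of an inexact feasible interior point method for convex quadratic programming, *SIAM J. Optim.* **23** (2013) 1510–1527.

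[7] M. Kojima, M. Shida and S. Shindoh, A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction, *SIAM J. Optim.* **9** (1999) 444–465.

[8] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080.

[9] R. D. C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, *SIAM J. Optim.* **8** (1998) 797–812.

[10] R. D. C. Monteiro and T. Tsuchiya, Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions, *Math. Program.* **88** (2000) 61–83.

[11] R. D. C. Monteiro and P. R. Zanjácomo, A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming, *Math. Program.* **78** (1997) 393–396.

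[12] R. D. C. Monteiro and Y. Zhang, A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, *Math. Program.* **81** (1998) 281–299.

[13] M. Muramatsu and R. J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, *Math. Oper. Res.* **24** (1999) 149–175.

[14] M. Pirhaji, H. Mansouri and M. Zangiabadi, Global convergence of an inexact interior-point method for convex quadratic symmetric cone programming, *Bull. Iranian Math. Soc.* **42** (2016), no. 6, 1363–1385.

[15] S. H. Schmieta and F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, *Math. Program.* **96** (2003) 409–438.

[16] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* **62** (1996) 233–252.
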